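\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hh}{\mathsf{H}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bv}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bfseries Tight Query Complexity of Zeroth-Order Min-Max and Black-Box Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeroth-order coordinate extra-gradient method (ZOCEG) of Zhou et al.\ solves smooth convex-concave min-max problems, and hence problems with black-box constraints, using $\mathcal{O}(d\epsilon^{-1})$ function values in dimension $d$. The best known lower bound with a factor $d$ is $\Omega(d\epsilon^{-1/2})$. We close this gap. When the primal and dual dimensions are comparable, every adaptive randomized algorithm needs $\Omega(d\min\{d,\epsilon^{-1}\})$ exact scalar values. This holds for bilinear games, and for a known objective under unknown linear constraints. ZOCEG is therefore optimal up to a constant for $\epsilon\ge 1/d$. The proof allows arbitrary linear measurements of the unknown matrix and rests on the plurisubharmonicity of a log-determinant. It also shows that a linear system with condition number $\kappa$ requires $\Omega(d\min\{d,\kappa\})$ such measurements. Finally, we determine when partial gradient information helps on unconstrained quadratic problems. If the Hessian has nuclear norm $\Lambda$, a recursive block method uses $\tilde{\mathcal{O}}(d)+(\Lambda/\epsilon)^{1+o(1)}$ values, and the exponent of $\Lambda/\epsilon$ is optimal.
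\end{abstract}

\section{Introduction}
We study how many function values are needed to solve
\begin{equation}\label{eq:con}
\min_{x\in\X}\ \phi_0(x)\quad\text{s.t.}\quad \phi_j(x)\le 0,\quad j=1,\dots,d_y,
\end{equation}
where $\X\subseteq\R^{d_x}$ is a known convex set and the smooth convex functions $\phi_j$ are black boxes. The usual treatment passes to the Lagrangian $f(x,y)=\phi_0(x)+\sum_jy_j\phi_j(x)$ and solves a convex-concave problem
\begin{equation}\label{eq:mm}
\min_{x\in\X}\max_{y\in\Y}\ f(x,y)
\end{equation}
in dimension $d=d_x+d_y$ from values of $f$. In control and simulation each value requires an experiment, so the number of queries is the main cost.

The upper bounds have improved steadily. Random two-point estimators give rates proportional to $\epsilon^{-2}$, with polynomial factors in $d$ \cite{maheshwari,nguyen}. Zhou, Jin, Gao, Wang and Song \cite{zhou} reach $\mathcal{O}(d\epsilon^{-1})$ for both problems with ZOCEG, which runs the extra-gradient method \cite{nem04} on coordinate finite differences; see also \cite{sadiev} for \eqref{eq:mm}. They also test a variant that estimates only a block of partial derivatives per step. It sometimes needs fewer values than ZOCEG, and they leave a sharper analysis open. This raises a basic question: can any way of spreading queries over points and directions beat $d\epsilon^{-1}$?

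Known lower bounds do not answer it. With full gradients, $\Omega(\epsilon^{-1})$ calls are necessary \cite{nem92,ouyang}, and the matrix-vector complexity of linear systems is understood \cite{braverman,dem}. These bounds cannot simply be multiplied by $d$, since an algorithm can make $d$ adaptive scalar queries for the price of one gradient. Section~\ref{sec:block} shows that this freedom can remove the factor $d$ altogether. For general linear measurements of a matrix, Kacham and Woodruff \cite{kacham} bound the number of adaptive rounds in low-rank recovery.

Exact-value lower bounds with a factor $d$ were obtained only recently, for nonsmooth \cite{kerger,zhang26} and smooth \cite{wu,dorn} convex minimization. The closest work is by Dorn et al.\ \cite{dorn}. With $r=\min\{d_x,d_y\}$, they prove $\Omega(r\min\{r,\epsilon^{-1/2}\})$ for bilinear games. For strongly convex-concave problems with coupling condition number $\chi$, they prove $\Omega(r\min\{r,\sqrt\chi\})$. They leave the correct dependence on the coupling open. Their bounds reduce from positive definite quadratic minimization, where acceleration makes the square root unavoidable.

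We remove the square root by working with a rectangular complex Gaussian matrix, for which a log-determinant potential is subharmonic on every complex line. Table~\ref{tab} compares the bounds. Our contributions are the following.
\begin{itemize}
\item We prove that finding an approximate null vector of an $(n-k)\times n$ complex Gaussian matrix takes $\Omega(n^2/k)$ adaptive linear measurements, once $n/k$ exceeds a constant (Theorem~\ref{thm:null}).
\item We deduce the lower bound $\Omega(r\min\{r,\epsilon^{-1}\})$ for \eqref{eq:mm} and \eqref{eq:con}, with no logarithmic loss (Theorem~\ref{thm:main} and Proposition~\ref{prop:con}). When $d_x\asymp d_y$, no gradient estimator or block size improves on ZOCEG in the worst case for $\epsilon\ge1/d$.
\item For unconstrained quadratic problems, we give a block method whose cost is governed by the nuclear norm of the Hessian, and show that it is optimal up to a subpolynomial factor (Theorem~\ref{thm:block} and Corollary~\ref{cor:nuc}).
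\end{itemize}

\begin{table}[htbp]
\centering\small
\caption{Query complexity for $d_x\asymp d_y$ and unit radii.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Problem}&\textbf{Upper bound}&\textbf{Lower bound in \cite{dorn}}&\textbf{Our lower bound}\\\hline
Smooth convex-concave&$\mathcal{O}(d\epsilon^{-1})$ \cite{zhou}&$d\min\{d,\epsilon^{-1/2}\}$&$d\min\{d,\epsilon^{-1}\}$\\\hline
Linear constraints&$\mathcal{O}(d\epsilon^{-1})$ \cite{zhou}&--&$d\min\{d,\epsilon^{-1}\}$\\\hline
Strongly convex-concave&$\tilde{\mathcal{O}}(d\chi)$&$d\min\{d,\sqrt\chi\}$&$d\min\{d,\chi\}$\\\hline
Quadratic, $\Lambda/\epsilon\gtrsim d$&$(\Lambda/\epsilon)^{1+o(1)}$ (ours)&--&$\min\{d^2,\Lambda/\epsilon\}$\\\hline
\end{tabular}

\smallskip
\begin{minipage}{.95\linewidth}\footnotesize
\textit{Note:} The first two rows have unit smoothness. The third refers to the family \eqref{eq:family}, with $\chi=\|A\|/\sqrt{\mu\nu}$. In the last, $\Lambda$ bounds the nuclear norm of the Hessian.
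\end{minipage}
\end{table}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:null} proves the bound for linear measurements, and Section~\ref{sec:lower} applies it to optimization. Section~\ref{sec:block} presents the block method, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\textit{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The conjugate transpose is $A^\hh$, and $\langle Q,A\rangle=\tr(Q^\hh A)$. The standard basis vectors are $\bv_i$. A standard complex Gaussian variable has density $\pi^{-1}\ee^{-|\zeta|^2}$. A standard Gaussian on a complex subspace has independent coordinates of this kind in an orthonormal basis. The letters $c,C,C_0,C_1,\dots$ denote universal positive constants.

\subsection{Problem Formulation and Assumptions}
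Let $z=(x,y)$ and $F(z)=(\nabla_xf(z),-\nabla_yf(z))$. As in \cite{zhou}, accuracy in \eqref{eq:mm} is measured at a saddle point $z^*=(x^*,y^*)$ by
\[
\Delta(z)=f(x,y^*)-f(x^*,y).
\]
This is at most the usual gap $\max_{y'\in\Y}f(x,y')-\min_{x'\in\X}f(x',y)$, so our lower bounds hold for that gap too. Suppose that \eqref{eq:con} has optimal value $\phi_0^*$ and a Lagrange multiplier of norm at most $R_y$. With $\phi=(\phi_1,\dots,\phi_{d_y})$, we call $x\in\X$ \emph{$\epsilon$-optimal} if
\[
\phi_0(x)-\phi_0^*\le\epsilon\qquad\text{and}\qquad\|[\phi(x)]_+\|\le\epsilon/R_y .
\]
This is the form of the guarantee proved for ZOCEG.

\begin{assumption}\label{ass}
A query returns one exact real number. For \eqref{eq:mm}, it is $f(z)$ at any chosen $z\in\R^d$. For \eqref{eq:con}, it is $\sum_{j=0}^{d_y}w_j\phi_j(x)$ for any chosen $x$ and $w$. An algorithm with budget $T$ makes at most $T$ queries and returns a point of the domain. Its queries and output are arbitrary measurable functions of the earlier answers and an independent random seed.
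\end{assumption}

Thus a query may return a Lagrangian value or the value of a single constraint. An algorithm \emph{solves} a class if it reaches the required accuracy with probability at least $2/3$ on every member.

\subsection{Zeroth-Order Queries as Linear Measurements}
All our hard instances have the form
\begin{equation}\label{eq:family}
f(x,y)=\frac\mu2\|x\|^2-b^\top x+y^\top Ax-\frac\nu2\|y\|^2,\qquad\mu,\nu\ge0,
\end{equation}
where only $A$ is unknown. A value of $f$ is a known number plus a linear functional of $A$. So is any partial or directional derivative, and our lower bounds also allow these as queries.

We will take $A$ to be a multiple of a complex matrix $G\in\C^{m\times n}$, viewed as a real-linear map. Every real-linear functional of $G$ equals $\operatorname{Re}\langle Q,G\rangle$ for some $Q$. It therefore suffices to study algorithms that receive the complex numbers $\langle Q,G\rangle$, which we call \emph{measurements}. From now on, $G$ is standard Gaussian, $1\le m<n$, and
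\[
k=n-m,\qquad K=n/k,\qquad W=GG^\hh,\qquad \Pi=I-G^\hh W^{-1}G .
\]
The matrix $\Pi$ is the orthogonal projector onto the $k$-dimensional null space of $G$. We use two lemmas, proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:adaptive}
Suppose a deterministic procedure adaptively makes measurements that span a space of dimension at most $T'\le mn$. Then there are orthonormal matrices $Q_1,\dots,Q_{T'}$ with the following properties, where $g_t=\langle Q_t,G\rangle$.
\begin{enumerate}
\item[(i)] Each $Q_t$ is a function of $g_1,\dots,g_{t-1}$, and the complex span of $Q_1,\dots,Q_{T'}$ contains every matrix that the procedure measures.
\item[(ii)] For $0\le t\le T'$, conditionally on $g_1,\dots,g_t$, the matrix $G-\sum_{i\le t}g_iQ_i$ is standard Gaussian on $\{Q_1,\dots,Q_t\}^\perp$. In particular, the $g_t$ are independent standard complex Gaussians.
\end{enumerate}
\end{lemma}

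\begin{lemma}\label{lem:det}
For every fixed $X\in\C^{m\times n}$,
\[
\E\det\big((X+G)(X+G)^\hh\big)\le\frac{n!}{k!}\exp\Big(\frac{\ee\|X\|_F^2}{n}\Big),
\qquad
\E\log\det W\ge\log\frac{n!}{k!}-\log K .
\]
\end{lemma}

\section{Lower Bound for Adaptive Linear Measurements}\label{sec:null}
In this section, we bound how well an algorithm can align its output with the null space of $G$.

\subsection{Potential Design}
Fix $\delta>0$. For $X\in\C^{m\times n}$, define
\[
V_X=XX^\hh+\delta I,\qquad u(X)=\log\det V_X .
\]
Note that $u(\ee^{i\theta}X)=u(X)$ for real $\theta$. Fix a direction $Q$ and let $w(\zeta)=u(X+\zeta Q)$ for $\zeta\in\C$. This function is smooth, with bounded first and second derivatives. Its Wirtinger derivatives at the origin are
\begin{align}
\partial_\zeta w(0)&=\tr\big(V_X^{-1}QX^\hh\big),\label{eq:first}\\
\partial_{\bar\zeta}\partial_\zeta w(0)&=\tr\big(V_X^{-1}QQ^\hh\big)-\tr\big(V_X^{-1}XQ^\hh V_X^{-1}QX^\hh\big)\notag\\
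&=\tr\big(V_X^{-1}Q\,(I-X^\hh V_X^{-1}X)\,Q^\hh\big)=:H_X(Q).\label{eq:levi}
\end{align}
The matrix $I-X^\hh V_X^{-1}X$ equals $\delta(X^\hh X+\delta I)^{-1}$, so it dominates the projector onto $\ker X$. Hence $H_X$ is a positive semidefinite Hermitian form, and
\begin{equation}\label{eq:levilow}
H_G(Q)\ge\tr\big(V_G^{-1}Q\Pi Q^\hh\big).
\end{equation}
Since $X$ was arbitrary, $w$ is subharmonic on all of $\C$. Two classical properties of its circular means follow \cite[Section 2.6]{ransford}:
\begin{equation}\label{eq:circ}
s\mapsto\frac1{2\pi}\int_0^{2\pi}u\big(X+\ee^{s+i\theta}Q\big)\,d\theta
\quad\text{is convex on $\R$ and is at least $u(X)$.}
\end{equation}

We think of $H_G(Q)$ as the worth of the measurement $Q$. The proof shows that measurements are worth $\mathcal{O}(1/n)$ each on average, however they are chosen, while knowledge of a null vector is worth about $K$. The positivity of $H_G$ is the reason for using complex matrices.

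\subsection{Finite-Sample Analysis}
\begin{theorem}\label{thm:null}
Suppose a randomized algorithm makes at most $T$ adaptive measurements of $G$ and returns a unit vector $v\in\C^n$. Then
\[
\E\big[\tr(W^{-1})\,\|\Pi v\|^2\big]\le\frac{\ee^2(T+m)}{n}+\log K .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
By conditioning on the seed, we may assume that the algorithm is deterministic. After it stops, make the $m$ further measurements $\bv_iv^\hh$, $i=1,\dots,m$, which reveal $Gv$. Apply Lemma~\ref{lem:adaptive} to the whole procedure with $T'=\min\{T+m,mn\}$. Let $\mathcal{M}$ be the span of $Q_1,\dots,Q_{T'}$, and put $g=(g_1,\dots,g_{T'})$. Split $G$ into its measured and unmeasured parts, and dilate the first:
\[
M=\sum_{t=1}^{T'}g_tQ_t,\qquad N=G-M,\qquad \Phi(s)=\E\,u(\ee^sM+N).
\]
We have $\E\|M\|_F^2=T'$. Given $g$, the matrix $N$ is standard Gaussian on $\mathcal{M}^\perp$.

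\emph{Step 1: the worth of the output.}
The sum $\sum_tH_G(Q_t)$ is the trace of $H_G$ on $\mathcal{M}$. The matrices $\bv_iv^\hh$ are orthonormal and lie in $\mathcal{M}$. Positivity of $H_G$ and \eqref{eq:levilow} give
\begin{equation}\label{eq:s1}
\sum_{t=1}^{T'}H_G(Q_t)\ge\sum_{i=1}^mH_G(\bv_iv^\hh)\ge\tr(V_G^{-1})\,\|\Pi v\|^2 .
\end{equation}

\emph{Step 2: the total worth is a derivative.}
Let $\xi$ be a standard complex Gaussian and let $h$ be smooth and bounded, with bounded derivatives of first order. Integration by parts gives $\E[\xi h(\xi)]=\E[\partial_{\bar\zeta}h(\xi)]$.

Fix $t$, and condition on $g_1,\dots,g_{t-1}$ and on $X=G-g_tQ_t$. By Lemma~\ref{lem:adaptive}, $Q_t$ is now fixed and $g_t$ is still standard Gaussian. Take $h(\zeta)=\partial_\zeta u(X+\zeta Q_t)$. Then \eqref{eq:first} and \eqref{eq:levi} yield
\[
\E\big[g_t\tr(V_G^{-1}Q_tG^\hh)\big]=\E H_G(Q_t).
\]
The function $u$ is Lipschitz, so $\Phi$ may be differentiated under the expectation. Summing over $t$,
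\begin{equation}\label{eq:s2}
\Phi'(0)=2\operatorname{Re}\E\tr(V_G^{-1}MG^\hh)=2\,\E\sum_{t=1}^{T'}H_G(Q_t).
\end{equation}

\emph{Step 3: $\Phi$ is convex.}
Given $g$, the matrices $N$ and $\ee^{-i\theta}N$ have the same law. Together with the phase invariance of $u$, this gives
\[
\Phi(s)=\E\,u(\ee^sM+\ee^{-i\theta}N)=\E\,u(N+\ee^{s+i\theta}M)\qquad\text{for every }\theta .
\]
Averaging over $\theta$ and using \eqref{eq:circ} shows that $\Phi$ is convex. Therefore
\begin{equation}\label{eq:s3}
\tfrac12\Phi'(0)\le\Phi(\tfrac12)-\Phi(0).
\end{equation}

\emph{Step 4: removing the adaptivity.}
Given $g$, draw a standard Gaussian $N'$ on $\mathcal{M}$, independently of $N$. Then $G'=N+N'$ is standard Gaussian on $\C^{m\times n}$ for every value of $g$, so it is independent of $M$. The conditional law of $N'$ is phase invariant. Hence the second part of \eqref{eq:circ}, with $X=\sqrt\ee M+N$ and $Q=N'$, gives
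\[
\Phi(\tfrac12)\le\E\,u(\sqrt\ee M+G').
\]
Also, $\Phi(0)\ge\E\log\det W$. Combining these bounds with \eqref{eq:s1}--\eqref{eq:s3},
\[
\E\big[\tr(V_G^{-1})\|\Pi v\|^2\big]\le\E\,u(\sqrt\ee M+G')-\E\log\det W .
\]
Let $\delta\downarrow0$, using monotone convergence on both sides. Then apply Jensen's inequality conditionally on $M$, followed by Lemma~\ref{lem:det}:
\[
\E\big[\tr(W^{-1})\|\Pi v\|^2\big]\le\Big(\log\frac{n!}{k!}+\frac{\ee^2\,\E\|M\|_F^2}{n}\Big)-\Big(\log\frac{n!}{k!}-\log K\Big)=\frac{\ee^2T'}{n}+\log K .\qedhere
\]
\end{proof}

The trace of $W^{-1}$ is typically of order $K$. A constant overlap with the null space therefore costs $\Omega(nK)$ measurements when $K$ is large. In particular, for $k=1$ the cost is of the same order as reading the whole matrix.

\section{Lower Bounds for Min-Max and Constrained Problems}\label{sec:lower}
We now construct problems whose approximate solutions reveal a null vector of $G$.

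\subsection{Instance Design}
The following lemma, proved in Appendix~\ref{app:event}, collects the properties of $G$ that we need.

\begin{lemma}\label{lem:event}
There is $C_0\ge1$ such that, whenever $K\ge2$, the following event $\mathcal{E}$ has probability at least $5/6$:
\[
\|G\|\le C_0\sqrt n,\quad\tr(W^{-1})\ge\frac K{C_0},\quad\frac1{C_0}\le\sqrt K\|\Pi\bv_1\|\le C_0,\quad\|W^{-1}G\bv_1\|\le C_0\sqrt{\frac Kn}.
\]
\end{lemma}

Let $r=\min\{d_x,d_y\}$. Given $L,R_y>0$ and a scale $\rho>0$, set
\begin{equation}\label{eq:inst}
n=\Big\lfloor\frac r4\Big\rfloor,\quad\bar K=\frac{LR_y}{C_0^2\rho},\quad k=\Big\lceil\frac n{\bar K}\Big\rceil,\quad A=\frac{L}{C_0\sqrt n}\,G,\quad b=\rho\sqrt K\,\bv_1 .
\end{equation}
Then $\frac12\min\{n,\bar K\}\le K\le\bar K$. We identify $\C^n$ and $\C^m$ with the first $2n$ real coordinates of $x$ and the first $2m$ real coordinates of $y$, and pad $A$ and $b$ with zeros. Under this identification, $A^\hh$ is the real transpose of $A$.

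Put $p=\Pi b$ and $y^\circ=(AA^\hh)^{-1}Ab$, so that $b=p+A^\hh y^\circ$ and $Ap=0$. On $\mathcal{E}$,
\begin{equation}\label{eq:norms}
\|A\|\le L,\qquad\|b\|\le LR_y,\qquad\frac\rho{C_0}\le\|p\|\le C_0\rho,\qquad\|y^\circ\|\le\frac{C_0^2\rho K}{L}\le R_y .
\end{equation}

\subsection{Finite-Sample Analysis}
\begin{theorem}\label{thm:main}
There are constants $c,C_1>0$ with the following property. Let $L,R_x,R_y,\epsilon>0$. Consider the functions \eqref{eq:family} with $\|A\|\le L$ and $\|b\|\le LR_y$ that have a saddle point with $\|x^*\|\le R_x$ and $\|y^*\|\le R_y$, in either of two settings.
\begin{enumerate}
\item[(a)] $\mu=\nu=0$, and $\X,\Y$ are the centered balls of radii $R_x,R_y$. Let $\omega=LR_xR_y/\epsilon$.
\item[(b)] $\mu\ge C_1\epsilon/R_x^2$ and $0\le\nu\le\epsilon/R_y^2$, and $\X,\Y$ are any closed convex sets containing those balls. Let $\omega=LR_y/\sqrt{\mu\epsilon}$.
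\end{enumerate}
If $\min\{r,\omega\}\ge C_1$, then every algorithm that solves this class to accuracy $\Delta\le\epsilon$ has budget
\[
T\ge c\,r\min\{r,\omega\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use \eqref{eq:inst} with $\rho=4C_0\epsilon/R_x$ in case (a), and with $\rho=4C_0\sqrt{\mu\epsilon}$ in case (b). In both cases $\bar K=\omega/(4C_0^3)$. Thus $K$ is at least a constant multiple of $\min\{r,\omega\}$, and we can make it exceed any given constant by enlarging $C_1$. We also require $C_1\ge25C_0^4$. The next lemma links the gap to the null space.

\begin{lemma}\label{lem:link}
On $\mathcal{E}$, the instance belongs to the class. If $(\hat x,\hat y)\in\X\times\Y$ has $\Delta(\hat x,\hat y)\le2\epsilon$, then the component $x'$ of $\hat x$ in $\C^n$ is nonzero and satisfies $\|\Pi x'\|\ge\frac12\|x'\|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
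\emph{Case (a).} We have $f(x,y^\circ)=-p^\top x$, whose unique minimizer on $\X$ is $x^*=R_xp/\|p\|$. The function $f(x^*,\cdot)$ is constant. Hence $(x^*,y^\circ)$ is a saddle point, and \eqref{eq:norms} places the instance in the class.

At any other saddle point $(x^*,y')$, the vector $A^\top y'-b$ is parallel to $p$. This forces $A^\top y'=A^\top y^\circ$, so $\Delta$ does not depend on the choice of saddle point. Since $R_x\|p\|\ge4\epsilon$,
\[
R_x\|p\|-p^\top x'=\Delta(\hat x,\hat y)\le\tfrac12R_x\|p\| .
\]
It follows that $\|\Pi x'\|\ge p^\top x'/\|p\|\ge R_x/2\ge\|x'\|/2$.

\emph{Case (b).} The gradient of $f$ vanishes at
\[
y^*=(AA^\hh+\mu\nu I)^{-1}AA^\hh y^\circ,\qquad
x^*=\frac{b-A^\hh y^*}{\mu}=\frac p\mu+\nu A^\hh(AA^\hh+\mu\nu I)^{-1}y^\circ .
\]
Clearly $\|y^*\|\le\|y^\circ\|\le R_y$. For $\sigma>0$ we have $\nu\sigma/(\sigma^2+\mu\nu)\le\frac12\sqrt{\nu/\mu}$. Using also $\|p\|\ge4\sqrt{\mu\epsilon}$,
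\[
\Big\|x^*-\frac p\mu\Big\|\le\frac{R_y}2\sqrt{\frac\nu\mu}\le\frac12\sqrt{\frac\epsilon\mu}\le\frac{\|p\|}{8\mu}.
\]
In particular, $\|x^*\|\le\frac92C_0^2\sqrt{\epsilon/\mu}<R_x$, so the instance is in the class. Since $x^*$ is interior, the saddle point is unique apart from padding coordinates of $y$ when $\nu=0$. Moreover,
\[
\Delta(\hat x,\hat y)=\frac\mu2\|\hat x-x^*\|^2+\frac\nu2\|\hat y-y^*\|^2 .
\]
Hence $\|x'-x^*\|\le2\sqrt{\epsilon/\mu}\le\|p\|/(2\mu)$, and $\|x'-p/\mu\|\le\frac58\|p/\mu\|$. The angle between $x'$ and $p$ is therefore acute, with sine at most $5/8$. Its cosine exceeds $1/2$, which proves the claim because $\Pi p=p$.
\end{proof}

Run the algorithm on the random instance, answering each query with one measurement of $G$. Let $v=x'/\|x'\|$, with $v=\bv_1$ if $x'=0$. With probability at least $\frac56\cdot\frac23>\frac12$, the event $\mathcal{E}$ holds and the algorithm succeeds. In that case $\tr(W^{-1})\|\Pi v\|^2\ge K/(4C_0)$. Theorem~\ref{thm:null} now gives
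\[
\frac K{8C_0}\le\frac{\ee^2T}n+\ee^2+\log K .
\]
Choose $C_1$ so large that $\ee^2+\log K\le K/(16C_0)$. Then $T\ge nK/(16\ee^2C_0)\ge c\,r\min\{r,\omega\}$.
\end{proof}

For $\nu>0$, the choice $R_y=\sqrt{\epsilon/\nu}$ in case (b) gives $\omega=L/\sqrt{\mu\nu}$. This is the third row of Table~\ref{tab}. The next proposition returns to the constrained problem.

\begin{proposition}\label{prop:con}
In either setting of Theorem~\ref{thm:main}, take $\nu=0$. Consider \eqref{eq:con} with the known objective $\phi_0(x)=\frac\mu2\|x\|^2-b^\top x$ and unknown linear constraints $\phi(x)=\tilde Ax$. Suppose that $\|\tilde A\|\le L$, and that there are a solution of norm at most $R_x$ and a multiplier of norm at most $R_y$. If $\min\{r,\omega\}\ge2C_1$, then finding an $\epsilon$-optimal point requires $\Omega(r\min\{r,\omega\})$ queries.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:con}]
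Build the instance above with $L/\sqrt2$ in place of $L$. Impose the $4m\le d_y$ real inequalities $Ax\le0$ and $-Ax\le0$, and let the remaining constraint functions be zero. On $\mathcal{E}$ we have $\|\tilde A\|\le L$.

The point $x^*$ of Lemma~\ref{lem:link} satisfies $Ax^*=0$ and minimizes $f(\cdot,y^\circ)$ over $\X$. It therefore solves \eqref{eq:con}, with multiplier $([y^\circ]_+,[-y^\circ]_+)$ of norm $\|y^\circ\|\le R_y$. Since $\|[\phi(x)]_+\|=\|Ax\|$, every $\epsilon$-optimal $\hat x$ satisfies
\[
\Delta(\hat x,0)=\phi_0(\hat x)-\phi_0^*+(y^\circ)^\top A\hat x\le2\epsilon .
\]
Thus Lemma~\ref{lem:link} applies. Each query still takes one measurement, and the proof ends as before.
\end{proof}

\begin{corollary}\label{cor:opt}
Let $d_x\asymp d_y$ be sufficiently large, let $\X,\Y$ be balls of radius $R$, and let $LR^2/d\le\epsilon\le LR^2/C_1$. The randomized query complexity of \eqref{eq:mm} over $L$-smooth convex-concave functions is
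\[
\Theta\big(dLR^2/\epsilon\big),
\]
and ZOCEG attains it. For smaller $\epsilon$, the complexity is $\Omega(d^2)$, and it is $\Theta(d^2)$ for bilinear games.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The lower bounds follow from Theorem~\ref{thm:main}(a). By \cite[Theorem 2]{zhou}, ZOCEG with step size $1/(2L)$ and small smoothing radii has gap $\mathcal{O}(LR^2/t)$ after $t$ iterations. Each iteration uses $\mathcal{O}(d)$ values. A bilinear game can be recovered exactly from $\mathcal{O}(d^2)$ values.
\end{proof}

\begin{corollary}\label{cor:lin}
Let $d,\kappa\ge C$. Suppose an algorithm solves every real $d\times d$ system $Jz=a$ with condition number at most $\kappa$ to accuracy $\|\hat z-J^{-1}a\|\le c\|J^{-1}a\|$, given $a$ and adaptively chosen linear functionals of $J$. Then it needs $\Omega(d\min\{d,\kappa\})$ functionals.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
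Use case (b) with $d_x=\lceil d/2\rceil$, $d_y=\lfloor d/2\rfloor$, $\mu=\nu=\epsilon=R_y=1$, $R_x=\sqrt{C_1}$ and $L=\kappa-1$. The saddle point solves
\[
\begin{pmatrix}I&A^\top\\-A&I\end{pmatrix}z=\begin{pmatrix}b\\0\end{pmatrix},
\]
and on $\mathcal{E}$ this matrix has singular values in $[1,\kappa]$. Here $\Delta(\hat z)=\frac12\|\hat z-z^*\|^2$ and $\|z^*\|^2\le C_1+1$. A small constant relative error thus gives $\Delta\le1$. The proof of Theorem~\ref{thm:main} allows arbitrary linear functionals, so it applies.
\end{proof}

This order is attained by conjugate gradients on the normal equations when $\kappa\le d$, and by reading all entries otherwise.

\begin{remark}
Assumption~\ref{ass} counts scalars, as the analysis of ZOCEG does. If one query returns the whole vector $(\phi_0(x),\dots,\phi_{d_y}(x))$, then finite differences and the method of Zhang and Lan \cite{zhanglan} solve \eqref{eq:con} with $\mathcal{O}(d_x\epsilon^{-1/2})$ queries. With many constraints, Proposition~\ref{prop:con} shows that this rate is lost when only the Lagrangian value is retained.
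\end{remark}

\section{Zeroth-Order Recursive Block Method}\label{sec:block}
The hard matrices above have order $r$ singular values of order $L$. In this section, we show that block methods gain when the spectrum is more concentrated. We take $\X\times\Y=\R^d$ and assume the following.

\begin{assumption}\label{ass:quad}
The function $f$ is a convex-concave quadratic with $\|\nabla^2f\|_*\le\Lambda$, and it has a saddle point with $\|z^*\|\le R$.
\end{assumption}

\subsection{Algorithm Design}
Write $F(z)=Jz+F(0)$, where $J=D\nabla^2f$ and $D=\operatorname{diag}(I_{d_x},-I_{d_y})$. Then $\|J\|_*\le\Lambda$, and $J$ is \emph{monotone}, meaning that $J+J^\top\succeq0$. Any monotone $B$ satisfies $\|(\lambda I+B)w\|^2\ge\lambda^2\|w\|^2+\|Bw\|^2$ for $\lambda>0$. Consequently,
\begin{equation}\label{eq:res}
\|(\lambda I+B)^{-1}\|\le1/\lambda,\qquad\|(\lambda I+B)^{-1}B\|\le1 .
\end{equation}

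Central differences give $F(0)$ from $2d$ values. Also,
\[
w^\top Jw'=f(Dw+w')-f(Dw)-f(w')+f(0).
\]
Hence, if $P$ is a known matrix with $s$ columns, multiplying a vector by the block $P^\top JP$ costs at most $4s$ values. The block itself is never formed.

The method alternates two reductions. A random block lowers the dimension, and proximal steps raise the regularization, which permits a smaller block at the next level. The first reduction adapts dual random projection and iterative sketching \cite{drp,pilanci} to monotone matrices. Multilevel sketching is used for linear systems in \cite{dmy}, and spectrum-dependent zeroth-order bounds for minimization appear in \cite{yue}.

For $0<\epsilon\le\Lambda R^2$, set
\begin{gather*}
\lambda_0=\frac{\epsilon}{6R^2},\quad\kappa=\frac\Lambda{\lambda_0},\quad h=\big\lceil\sqrt{\log\kappa}\,\big\rceil,\quad q=2\big\lceil(2\kappa)^{1/h}\big\rceil,\quad\ell=\lceil C_3\log\kappa\rceil,\\
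\lambda_j=q^j\lambda_0,\qquad\kappa_j=(2/q)^j\kappa,\qquad s_j=\lceil C_2(\kappa_j+\ell)\rceil .
\end{gather*}
The output is $\hat z=\mathrm{Solve}_0(J,-F(0))$, computed by Algorithm~\ref{alg}.

\begin{algorithm}[htbp]
\caption{$\mathrm{Solve}_j(B,a_0)$, which approximates $(\lambda_jI+B)^{-1}a_0$}\label{alg}
\begin{algorithmic}
\STATE $z\leftarrow0$.
\FOR{$\ell$ rounds}
\STATE $a\leftarrow a_0-(\lambda_jI+B)z$.
\IF{$j=h$}
\STATE $z\leftarrow z+a/\lambda_j$.
\ELSE
\STATE Draw a new $S$ with $s_j$ columns and independent $\mathcal{N}(0,1/s_j)$ entries.
\STATE Let $B'=S^\top BS$ and $v\leftarrow0$.
\STATE Repeat $2q\ell$ times: $v\leftarrow v+\mathrm{Solve}_{j+1}\big(B',\,S^\top a-(\lambda_jI+B')v\big)$.
\STATE $z\leftarrow z+(a-BSv)/\lambda_j$.
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $z$.
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Sample Analysis}
\begin{theorem}\label{thm:block}
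Suppose Assumption~\ref{ass:quad} holds, and let $\kappa=6\Lambda R^2/\epsilon\ge6$. The method uses
\[
\mathcal{O}(d\log\kappa)+\kappa\exp\big(\mathcal{O}(\sqrt{\log\kappa}\,\log\log\kappa)\big)
\]
function values. With probability at least $2/3$, its output satisfies $f(\hat x,y)-f(x,\hat y)\le\epsilon$ for all $\|(x,y)\|\le R$. In particular, $\Delta(\hat z)\le\epsilon$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
The effect of one random block is described by the following lemma, proved in Appendix~\ref{app:sketch}.

\begin{lemma}\label{lem:sketch}
Let $B$ be monotone with $\|B\|_*\le\theta\lambda$, and let $w=(\lambda I+B)^{-1}a$. Let $S$ have $s\ge C_2(\theta+\ell)$ columns and independent $\mathcal{N}(0,1/s)$ entries, where $\ell\ge1$. Put $v^\circ=(\lambda I+S^\top BS)^{-1}S^\top a$. With probability at least $1-3\ee^{-\ell}$,
\[
\Big\|\frac{a-BSv^\circ}\lambda-w\Big\|\le\frac{\|w\|}4,\quad\|S^\top BS\|_*\le2\|B\|_*,\quad\|BS\|\le2\|B\|_*,\quad\|S^\top a\|\le2\|a\| .
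\]
\end{lemma}

There are $n_j=(2q\ell^2)^j$ calls at level $j$. Since $q\le4(2\kappa)^{1/h}$, we have $n_j\le2\kappa(8\ell^2)^h$. Put $\eta=2^{-\ell}$, and choose $C_3$ so large that
\[
\eta\le\min\Big\{\frac1{4q},\frac1{16\kappa(1+\kappa)}\Big\},\qquad 3\ee^{-\ell}\,\ell\sum_{j<h}n_j\le\frac13 .
\]
Until some block violates Lemma~\ref{lem:sketch}, every matrix at level $j$ is monotone with nuclear norm at most $2^j\Lambda=\kappa_j\lambda_j$. Each $S$ is drawn after $B$ and $a$ are fixed. A union bound thus shows that, with probability at least $2/3$, no block violates the lemma. We work on this event.

We show by downward induction on $j$ that each round halves the error $w=(\lambda_jI+B)^{-1}a$. Each call then has relative error at most $\eta$. At level $h$, the new error is $w-a/\lambda_h=-Bw/\lambda_h$, and $\kappa_h\le1/2$.

Now let $j<h$. An exact inner update would multiply $v^\circ-v$ by $(q-1)\lambda_j(q\lambda_jI+B')^{-1}$, which has norm at most $1-1/q$ by \eqref{eq:res}. The exact increment has norm at most $2\|v^\circ-v\|$, and by induction it is computed with relative error $\eta$. Each inner step therefore contracts by $1-1/q+2\eta\le1-1/(2q)$. After $2q\ell$ steps, $\|v-v^\circ\|\le\eta\|v^\circ\|$. Furthermore,
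\[
\|v^\circ\|\le\frac{2\|a\|}{\lambda_j}\le2(1+\kappa)\|w\|,\qquad
\frac{\|BS(v-v^\circ)\|}{\lambda_j}\le4\kappa(1+\kappa)\eta\|w\|\le\frac{\|w\|}4 .
\]
Together with Lemma~\ref{lem:sketch}, this bounds the new error by $\|w\|/2$ and completes the induction.

The top call approximates $\bar z=(\lambda_0I+J)^{-1}Jz^*$. We have $\|\bar z\|\le R$ by \eqref{eq:res}, and $F(\bar z)=-\lambda_0\bar z$. Hence $\|\hat z\|\le2R$ and $\|F(\hat z)\|\le\lambda_0R+\Lambda\eta R\le2\lambda_0R$. For $\|z\|\le R$, convexity and concavity give
\[
f(\hat x,y)-f(x,\hat y)\le F(\hat z)^\top(\hat z-z)\le6\lambda_0R^2=\epsilon .
\]

It remains to count values. The top level uses $\mathcal{O}(d\ell)$. A call at level $j\ge1$ uses $\mathcal{O}(\ell s_{j-1})$, including the preparation of its right-hand side and excluding deeper calls. Since $n_j\kappa_{j-1}=\frac q2(4\ell^2)^j\kappa$,
\[
\sum_{j=1}^hn_j\,\ell s_{j-1}=\mathcal{O}\big(\kappa\,hq\ell^2(8\ell^2)^h\big).
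\]
Substituting $h$, $q$ and $\ell$ gives the stated bound.
\end{proof}

\begin{corollary}\label{cor:nuc}
If $Cd\le\Lambda R^2/\epsilon\le r^2$, then the query complexity of reaching $\Delta\le\epsilon$ under Assumption~\ref{ass:quad} lies between $c\Lambda R^2/\epsilon$ and $(\Lambda R^2/\epsilon)^{1+o(1)}$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:nuc}]
The upper bound is Theorem~\ref{thm:block}. For the lower bound, use Theorem~\ref{thm:main}(b) with $R_x=R_y=R/2$, $\mu=4C_1\epsilon/R^2$, $\nu=0$ and $L=\Lambda/(4r)$. For large $C$, we have $\|\nabla^2f\|_*\le\mu d_x+2rL\le\Lambda$. Both $r$ and $\omega=\Lambda R^2/(16\sqrt{C_1}\,r\epsilon)$ are then at least $C_1$, and $r\min\{r,\omega\}=\Omega(\Lambda R^2/\epsilon)$.
\end{proof}

\begin{remark}
With $L=\|\nabla^2f\|$, the bound of ZOCEG is proportional to $dL$, whereas ours is governed by $\Lambda\le dL$. The possible gain is thus the ratio of the largest singular value of the Hessian to the average one. For the convex load tracking model in \cite{zhou}, the Hessian is diagonal plus rank two, and this ratio is of order $\sqrt d$. That model also has box constraints, which Theorem~\ref{thm:block} does not cover.
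\end{remark}

\section{Conclusions}\label{sec:concl}
With comparable primal and dual dimensions and $\epsilon\ge1/d$, smooth convex-concave min-max optimization requires $\Theta(d\epsilon^{-1})$ exact function values. The same holds for black-box constrained optimization with scalar feedback. ZOCEG attains this rate, and the lower bound survives even if the algorithm may take arbitrary linear measurements of the constraint matrix. For unconstrained quadratics, the nuclear norm of the Hessian determines how much block methods can save.

Three questions remain open: 1) whether the strongly convex-concave lower bound holds with an additional factor $\log(1/\epsilon)$; 2) whether Theorem~\ref{thm:block} extends to nonquadratic functions and general feasible sets; 3) whether its subpolynomial factor can be removed.

\begin{thebibliography}{99}
\small
\bibitem{maheshwari} C. Maheshwari, C.-Y. Chiu, E. Mazumdar, S. Sastry, and L. Ratliff. Zeroth-order methods for convex-concave min-max problems: Applications to decision-dependent risk minimization. In \emph{AISTATS}, 2022.
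\bibitem{nguyen} A. Nguyen and K. Balasubramanian. Stochastic zeroth-order functional constrained optimization: Oracle complexity and applications. \emph{INFORMS Journal on Optimization}, 5(3):256--272, 2023.
\bibitem{zhou} Y. Zhou, R. Jin, S. Gao, J. Wang, and J. Song. A zeroth-order extra-gradient method for black-box constrained optimization. arXiv:2506.20546, 2025.
\bibitem{nem04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 15(1):229--251, 2004.
\bibitem{sadiev} A. Sadiev, A. Beznosikov, P. Dvurechensky, and A. Gasnikov. Zeroth-order algorithms for smooth saddle-point problems. In \emph{MOTOR}, 2021.
\bibitem{nem92} A. Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8(2):153--175, 1992.
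\bibitem{ouyang} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185:1--35, 2021.
\bibitem{braverman} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. Preprint, 2026.
\bibitem{kacham} P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. In \emph{NeurIPS}, 2023.
\bibitem{kerger} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
\bibitem{zhang26} H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
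\bibitem{wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230, 2026.
\bibitem{dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{zhanglan} Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.
\bibitem{drp} L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu. Recovering the optimal solution by dual random projection. In \emph{COLT}, 2013.
\bibitem{pilanci} M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. \emph{Journal of Machine Learning Research}, 17(53):1--38, 2016.
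\bibitem{dmy} M. Derezi\'nski, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. In \emph{SODA}, 2025.
\bibitem{yue} P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. In \emph{COLT}, 2023.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{kl} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23(1):110--133, 2017.
\end{thebibliography}

\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proofs of Lemmas~\ref{lem:adaptive} and~\ref{lem:det}}\label{app:gauss}
\begin{proof}[Proof of Lemma~\ref{lem:adaptive}]
Apply Gram--Schmidt to the measurement matrices as they arrive. A matrix in the span of the earlier ones has a known answer and is skipped. Otherwise its answer is determined by the earlier $g_i$ and the new one. When the procedure stops, add orthonormal matrices by a fixed rule until there are $T'$. This gives (i).

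We prove (ii) by induction, the case $t=0$ being the definition of $G$. Given $g_1,\dots,g_{t-1}$, the remainder is standard Gaussian on $\{Q_1,\dots,Q_{t-1}\}^\perp$, and $Q_t$ is a fixed unit vector in that space. The coordinate $g_t$ and the component orthogonal to $Q_t$ are thus independent and standard Gaussian.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
By the Cauchy--Binet formula, the determinant is the sum of the squared moduli of the $m\times m$ minors of $X+G$. Expand each minor as a signed sum of products of a $j\times j$ minor of $X$ and the complementary minor of $G$. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of size $m-j$ has second moment $(m-j)!$. Each set of $j$ columns lies in $\binom{n-j}{m-j}$ sets of $m$ columns.

Let $\alpha_j$ be the sum of the squared moduli of the $j\times j$ minors of $X$, with $\alpha_0=1$. Then
\[
\E\det\big((X+G)(X+G)^\hh\big)=\sum_{j=0}^m\alpha_j\binom{n-j}{m-j}(m-j)!=\frac{n!}{k!}\sum_{j=0}^m\alpha_j\frac{(n-j)!}{n!}.
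\]
We have $n!/(n-j)!\ge(n!)^{j/n}\ge(n/\ee)^j$. The last sum is therefore at most
\[
\sum_j\alpha_j(\ee/n)^j=\det\big(I+(\ee/n)XX^\hh\big)\le\exp\big(\ee\|X\|_F^2/n\big).
\]

For the second bound, orthogonalize the rows of $G$. This writes $\det W$ as $\prod_{a=k+1}^n\gamma_a$, where $\gamma_a$ is a Gamma variable with shape $a$ and scale $1$. Jensen's inequality gives $\E\log\gamma_a\ge-\log\E\gamma_a^{-1}=\log(a-1)$. Finally, $\prod_{a=k+1}^n(a-1)=(n!/k!)/K$.
\end{proof}

\section{Proof of Lemma~\ref{lem:event}}\label{app:event}
We show that each of the five inequalities fails with probability at most $1/30$ when $C_0$ is large. Note that $m\ge n/2$.

A real standard Gaussian $m\times n$ matrix has expected norm at most $\sqrt m+\sqrt n$ \cite[Theorem 7.3.1]{vershynin}. Treating the real and imaginary parts separately gives $\E\|G\|\le3\sqrt n$.

The number $1/(W^{-1})_{ii}$ is the squared distance of row $i$ from the span of the other rows. It is thus a Gamma variable with shape $k+1$, and $\E\tr(W^{-1})=m/k$. The harmonic-arithmetic mean inequality and the exchangeability of the columns give, respectively,
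\[
\E\frac1{\tr(W^{-1})}\le\frac{k+1}m\le\frac4K,\qquad
\E\|W^{-1}G\bv_1\|^2=\frac{\E\tr(W^{-1})}n\le\frac Kn .
\]

The null space of $G$ is uniformly distributed. Hence $\|\Pi\bv_1\|^2$ has the law of $\gamma/(\gamma+\gamma')$ for independent Gamma variables with shapes $k$ and $m$, and its mean is $1/K$. Markov's inequality now handles everything except the lower bound on $\|\Pi\bv_1\|$. For $0<t\le1/\ee$,
\[
\PP(\gamma\le tk)\le\frac{(tk)^k}{k!}\le\ee t,\qquad\PP(\gamma+\gamma'\ge n/t)\le t .
\]
It follows that $\PP(\sqrt K\|\Pi\bv_1\|\le t)\le4t$. Take $t=1/C_0$.\qed

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}
We may assume that $w\ne0$ and $B\ne0$. Put $\tilde w=(a-BSv^\circ)/\lambda$. The definition of $v^\circ$ gives $S^\top\tilde w=v^\circ$, so $\lambda\tilde w+BSS^\top\tilde w=a$. With $E=I-SS^\top$, this means
\[
\tilde w-w=(\lambda I+B)^{-1}BE\tilde w .
\]
By \eqref{eq:res}, the matrix $(\lambda I+B)^{-1}B$ has operator norm at most $1$ and nuclear norm at most $\theta$. Its singular value decomposition factors it as $U_1U_2^\top$, with $\|U_i\|\le1$ and $\|U_i\|_F^2\le\theta$. Let $U=[U_1,\ U_2,\ w/\|w\|]$ and $\Sigma=U^\top U$. Then $\|\Sigma\|\le3$ and $\tr\Sigma\le2\theta+1$.

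The matrix $\hat\Sigma=U^\top SS^\top U$ is the sample covariance of $s$ independent $\mathcal{N}(0,\Sigma)$ vectors. Koltchinskii and Lounici \cite{kl} show that, for $\ell\ge1$, with probability at least $1-\ee^{-\ell}$,
\[
\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\big(\sqrt\tau+\tau\big),\qquad\tau=\frac{\tr\Sigma/\|\Sigma\|+\ell}{s}.
\]
For large $C_2$, this gives $\|U^\top EU\|\le1/5$. Put $\xi=U_2^\top E\tilde w$, so that $\tilde w=w+U_1\xi$. Then
\[
\|\xi\|=\|U_2^\top Ew+U_2^\top EU_1\xi\|\le\tfrac15\big(\|w\|+\|\xi\|\big).
\]
Hence $\|\tilde w-w\|\le\|\xi\|\le\|w\|/4$.

Next write $B=\sum_i\sigma_ip_iq_i^\top$ with unit singular vectors, and set
\[
Z=\frac1{2\|B\|_*}\sum_i\sigma_i\big(\|S^\top p_i\|^2+\|S^\top q_i\|^2\big).
\]
This is a convex combination of variables with law $\chi_s^2/s$. Jensen's inequality gives $\E\ee^{sZ/4}\le2^{s/2}$, and so $\PP(Z>2)\le(2/\ee)^{s/2}\le\ee^{-\ell}$ for large $C_2$. When $Z\le2$,
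\[
\|S^\top BS\|_*\le\sum_i\sigma_i\|S^\top p_i\|\,\|S^\top q_i\|\le2\|B\|_*,\qquad
\|BS\|\le\sum_i\sigma_i\|S^\top q_i\|\le\sqrt{2Z}\,\|B\|_*\le2\|B\|_* .
\]
The same chi-square bound gives $\|S^\top a\|\le2\|a\|$ except with probability $\ee^{-\ell}$. A union bound over the three events finishes the proof.\qed

\end{document}
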